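# A first-order proof of asymptotic tracking with feedback linearization for general nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**: The tracking theorem of Zhang, Liao, Chen and He for non-affine systems is proved from one first-order estimate. The closed loop is written as a chain of damped first-order equations, and the same estimate is applied to each link. With stable assigned poles, tracking follows whenever the solution exists for all time, the input Jacobian stays nonsingular, and the damping rate of the controller has a divergent integral. These conditions are weaker than those used in the original proof, which tacitly needs a global solution and a damping rate bounded away from zero. Examples show that the tacit conditions cannot simply be deleted. The companion theorem on inverse-free control is shown to be false as stated, and a local high-gain version is proved for ideal loops with a Hurwitz linearization.

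## 1 Introduction

Feedback linearization imposes a chosen linear equation on the tracking error. When the plant is not affine in the input, the control that does this is the root of an implicit equation. One may then let a differential equation follow the root. Getz and Marsden used such a dynamic inverter to track implicitly defined trajectories [2]. Related designs rest on time-scale separation [3], prediction-correction flows [4][5], the Newton-Raphson flow [6], and dynamic backstepping [7].

Zhang, Liao, Chen and He [1] proposed a controller of this kind. Their main result, Theorem 1 of [1], says that it tracks the reference asymptotically. The proof puts the error in state-space form and quotes two lemmas to obtain a quadratic Lyapunov function. It then adds the squared residual of the implicit equation, with a weight built from extreme eigenvalues, and absorbs the cross term by Young's inequality.

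We know of no other published proof for this controller. The shortest standard alternative is the cascade argument [8], which treats the two halves of the loop by different means. A Lyapunov estimate makes the residual decay. Linear systems theory then passes the decay to the error, through a state-space realization, the exponential bound for Hurwitz matrices, and a convolution estimate or an input-to-state stability lemma. The Hurwitz bound, also used in [5], is itself usually derived from the Jordan form or the Lyapunov equation.

In this paper the controller is regarded as one more first-order factor in front of the factors of the error polynomial. The estimate needed for the residual then proves the whole theorem, and the linear systems theory drops out. The ingredients are classical. The residual equation underlies [1], and analogues appear in [4] and [6, Proposition 3.1]. Our lemma is a variable-coefficient form of the exercise, usually attributed to Hardy, that $w+\dot w\to0$ forces $w\to0$. Its solution by l'Hôpital's rule and its iteration over the factors of a polynomial are well known (see [9]). Our contribution is to handle the entire closed loop in this way, which also weakens the hypotheses.

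In the following, the controller is recalled in Section 2.1 and the complete proof is given in Section 2.2. Section 2.3 examines the assumptions and the inverse-free controller, and Section 3 treats the aircraft model. Neither is needed for the proof.

## 2 Feedback linearization control for general systems

### 2.1 Controller design

Consider the smooth system

$$\dot x=f(x,u),\qquad y=g(x),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m, \tag{1}$$

with a smooth reference $y_r(t)$, $t\ge0$. As in [1], the derivatives of $y_i$ of order less than $\alpha_i$ depend on $x$ alone, and $y_i^{(\alpha_i)}=v_i(x,u)$. Write $e=y-y_r$, $J=\partial v/\partial u$ and $D=d/dt$.

Choose real polynomials $p_i(s)=s^{\alpha_i}+\sum_{j<\alpha_i}c_{ij}s^j$ and prescribe

$$z_i=y_{ri}^{(\alpha_i)}-\sum_{j<\alpha_i}c_{ij}e_i^{(j)}. \tag{2}$$

This is Eq. (15) of [1] in components. The residual $h=v-z$ satisfies

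$$h_i=p_i(D)e_i. \tag{3}$$

The ideal control $u_s$ solves $h=0$. In [1] it is made to track $y_r$ by placing the poles, which are the roots of the $p_i$, in the open left half-plane. Such polynomials are called Hurwitz.

For a positive-definite matrix $K_s$, the controller of [1, Eq. (12)] is

$$\dot u=-K_sJ^Th-J^{-1}\Big(\frac{\partial v}{\partial x}\dot x-\dot z\Big),\qquad u(0)=u_0. \tag{4}$$

Substitution into $\dot h=J\dot u+\frac{\partial v}{\partial x}\dot x-\dot z$ gives

$$\dot h+JK_sJ^Th=0. \tag{5}$$

### 2.2 Tracking performance analysis

Along a solution, define the damping rate

$$\lambda(t)=\min_{\xi\in\mathbb R^m,\ |\xi|=1}\xi^TJK_sJ^T\xi. \tag{6}$$

It is continuous, and it is positive when $J$ is nonsingular.

**Assumption 1**: The solution of Eqs. (1) and (4) exists for all $t\ge0$, with $\det J\ne0$ along it.

**Assumption 2**: $\int_0^\infty\lambda(t)\,dt=\infty$.

These ask less than the argument of [1] uses. The assumptions printed there are that $u_s$ exists with nonsingular $J$, and that $u_0$ is close enough to it for $J$ to be nonsingular. The proof also takes the solution to exist for all time. Moreover, it treats as constant a weight that must dominate a positive multiple of $1/\lambda(t)$ [1, Eqs. (21)-(24)], which requires $\inf_t\lambda(t)>0$. Section 2.3 shows that pointwise nonsingularity alone is not enough.

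**Lemma 1**: Let $w:[0,\infty)\to\mathbb C^d$ be a $C^1$ solution of $\dot w+G(t)w=q(t)$, with $q$ continuous. Suppose that $\operatorname{Re}(w^*Gw)\ge\ell(t)|w|^2$, where $\ell$ is continuous and positive and $\int_0^\infty\ell=\infty$. If $q/\ell\to0$, then $w\to0$.

**Proof**: Where $w\neq0$,

$$D|w|=\operatorname{Re}(w^*\dot w)/|w|\le-\ell|w|+|q|.$$

At a zero of $w$ the derivative of $|w|$ vanishes if it exists, so the inequality holds there too. Since $|w|$ is locally Lipschitz, we may multiply by $E(t)=\exp\int_0^t\ell$ and integrate:

$$|w(t)|\le\frac{|w(0)|+\int_0^tE\,|q|\,d\tau}{E(t)}. \tag{7}$$

The denominator tends to infinity, and the ratio of the derivatives of numerator and denominator is $|q|/\ell\to0$. By l'Hôpital's rule, which needs no condition on the growth of the numerator [10, Theorem 5.13], the quotient tends to zero. □

**Theorem 1**: Let the $p_i$ be Hurwitz, so that the ideal control tracks $y_r$. Under Assumptions 1 and 2, the controller (4) also tracks $y_r$: as $t\to\infty$,

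$$e_i^{(j)}(t)\to0\qquad(1\le i\le m,\ \ 0\le j\le\alpha_i).$$

**Proof**: Lemma 1, applied to Eq. (5) with $\ell=\lambda$ and $q=0$, gives $h\to0$.

Fix $i$, factor $p_i(s)=\prod_{j=1}^{\alpha_i}(s+\sigma_j)$ with $\operatorname{Re}\sigma_j>0$, and put

$$w_0=e_i,\qquad w_j=\dot w_{j-1}+\sigma_jw_{j-1}. \tag{8}$$

By Eq. (3), $w_{\alpha_i}=h_i\to0$. If $w_j\to0$, then Lemma 1 with $G=\sigma_j$, $\ell=\operatorname{Re}\sigma_j$ and $q=w_j$ gives $w_{j-1}\to0$. Hence every $w_j$ tends to zero. By Eq. (8), $e_i^{(j)}$ is a constant linear combination of $w_0,\dots,w_j$, so it tends to zero as well. □

### 2.3 Further discussion

We first examine the assumptions. For a single input, Assumption 2 is exactly what tracking requires.

**Proposition 1**: Let $m=1$, let $p_1$ be Hurwitz, and let Assumption 1 hold. Then

$$\lim_{t\to\infty}e(t)=\frac{h(0)}{p_1(0)}\exp\Big(-\int_0^\infty\lambda\,dt\Big). \tag{9}$$

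Thus, when $h(0)\ne0$, tracking holds if and only if Assumption 2 does.

**Proof**: By Eq. (5), $h$ tends to $h_\infty=h(0)\exp(-\int_0^\infty\lambda)$. Hence $p_1(D)\big(e-h_\infty/p_1(0)\big)=h-h_\infty\to0$. Apply the chain (8) with $w_0=e-h_\infty/p_1(0)$. □

For example, take $y=x_1$, $y_r=0$, $x(0)=0$, $p_1(s)=s+1$ and $K_s=1$ in the two plants below. In both, $J$ is nonzero everywhere and the ideal input $u_s(t)\equiv0$ tracks exactly.

- Let $\dot x_1=u\exp(-x_2)$ and $\dot x_2=1$. Since $x_2=t$, the closed loop is linear in $(x_1,u)$, and Assumption 1 holds. But $\lambda=\exp(-2t)$, so $y\to u_0\exp(-1/2)$. Tracking fails for every $u_0\ne0$, however small.
- Let $\dot x_1=u$ and $\dot x_2=x_2^2+u^2$. Here $\lambda=1$. For every $u_0\ne0$, the state $x_2$ becomes positive and satisfies $\dot x_2\ge x_2^2$, so it escapes in finite time.

Neither assumption can therefore be deleted. When there are no internal dynamics and the ideal motion is bounded away from singularities and infinity, both follow from the closeness of $u_0$ that [1] postulates. Let $\Phi(x,u)$ be the vector of all $y_i^{(j)}$, $0\le j\le\alpha_i$.

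**Proposition 2**: Let the $p_i$ be Hurwitz and $\sum_i\alpha_i=n$. Suppose that a continuous ideal trajectory $(x_s(t),u_s(t))$, $t\ge0$, stays in a compact set $\mathcal K$ on which the derivative $\Phi'$ is invertible. If $x(0)=x_s(0)$ and $u_0$ is sufficiently close to $u_s(0)$, then Assumptions 1 and 2 hold.

**Proof**: The matrix $\Phi'$ is block triangular with $J$ as a diagonal block. By compactness and Taylor's formula, there are $\rho,L>0$ such that $J$ is nonsingular on the closed $\rho$-neighborhood of $\mathcal K$ and

$$|a-b|\le L|\Phi(a)-\Phi(b)|\qquad(b\in\mathcal K,\ |a-b|\le\rho).$$

Form the chain (8) with $w_0=g_i(x)-g_i(x_s)$. Again $w_{\alpha_i}=h_i$, and now $w_j(0)=0$ for $j<\alpha_i$. On the interval of existence, Eq. (7) gives $|h|\le|h(0)|$ and $\sup|w_{j-1}|\le\sup|w_j|/\operatorname{Re}\sigma_j$. Thus

$$|\Phi(x,u)-\Phi(x_s,u_s)|\le C|h(0)|,$$

where $C$ depends only on the $p_i$.

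Choose $u_0$ so close that $|u_0-u_s(0)|<\rho$ and $LC|h(0)|<\rho$. The distance between the two trajectories can then never reach $\rho$. The solution stays in a compact set where $J$ is nonsingular, so it is global and $\inf\lambda>0$. □

We turn to the inverse-free controller for a constant reference,

$$\dot u=-K_sJ^Th. \tag{10}$$

Theorem 2 of [1] asserts that it inherits asymptotic stability from the ideal loop if the zero dynamics are asymptotically stable and $JK_sJ^T\ge\frac12(M+M^T)$. Here $M=h_xf_uJ^{-1}$, the subscripts denote partial derivatives, and $f_u$ and $J$ are evaluated between $u$ and $u_s$. That assertion is false. Consider

$$\dot y=u+\eta_1,\qquad \dot\eta_1=\eta_2-\eta_1^3,\qquad \dot\eta_2=-\eta_1-\eta_2^3+y, \tag{11}$$

with $y_r=0$, $p_1(s)=s+1$ and $K_s=k>0$. Since $J=M=1$, the gain condition is $k\ge1$. Under the ideal control, $W=\frac12|\eta|^2+\frac34|y|^{4/3}$ satisfies

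$$\dot W=-\eta_1^4-\eta_2^4+\eta_2y-|y|^{4/3}\le-\eta_1^4-\tfrac34\eta_2^4-\tfrac14|y|^{4/3}.$$

So the ideal loop and the zero dynamics are globally asymptotically stable. Under Eq. (10), however, the linearization has characteristic polynomial

$$s^4+ks^3+(k+1)s^2+(k-1)s+k.$$

Its third Hurwitz determinant is

$$k(k+1)(k-1)-(k-1)^2-k^3=-(k^2-k+1)<0.$$

If all roots lay in the closed left half-plane, this determinant would be nonnegative, by the Routh-Hurwitz criterion and continuity. The origin is therefore unstable for every gain.

The gain condition is insufficient even without zero dynamics. For $\ddot y=3y+u$, $p_1(s)=s^2+s+1$ and $K_s=2$, we again have $J=M=1$, but the closed-loop polynomial $s^3+2s^2-s+2$ is unstable.

What remains true is the following local statement. It is a standard time-scale separation result (compare [3] and [6, Section 4]).

**Proposition 3**: Let $y_r$ be constant. Suppose that at $(x_*,u_*)$ we have $f=0$, $h=0$ and $\det J\ne0$, and that the linearization $F=f_x-f_uJ^{-1}h_x$ of the ideal loop is Hurwitz. Then, for $K_s=kI$ with $k$ sufficiently large, this point is locally exponentially stable under Eq. (10).

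**Proof**: The closed loop has linearization

$$A_k=\begin{bmatrix}f_x&f_u\\-kJ^Th_x&-kJ^TJ\end{bmatrix}.$$

As $k\to\infty$, the Schur complement formula gives

$$k^{-m}\det(sI-A_k)\to\det(J^TJ)\det(sI-F)$$

locally uniformly in $s$. By Rouché's theorem, $n$ eigenvalues of $A_k$ approach those of $F$. The limit of $A_k/k$ is block triangular, so the other $m$ eigenvalues, divided by $k$, approach those of $-J^TJ$. Hence $A_k$ is Hurwitz for large $k$. □

## 3 Aircraft outer-loop trajectory controller

### 3.1 Baseline controller

In the simplified aircraft model of [1], the output is the position and every $\alpha_i$ equals 2. The inputs are the angle of attack $\alpha$, the bank angle $\mu$ and the throttle $\eta$. Let $m_a$ be the mass, $g_0$ the gravitational acceleration and $T_{\max}$ the maximum thrust. The lift $F_L$ and drag $F_D$ are taken to depend on the inputs only through $\alpha$. Put

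$$X=\eta T_{\max}\cos\alpha-F_D,\qquad N=\eta T_{\max}\sin\alpha+F_L.$$

Then Eq. (55) of [1] reads

$$v=\frac1{m_a}R\,[\,X\ \ N\sin\mu\ \ N\cos\mu\,]^T-[\,0\ \ 0\ \ g_0\,]^T, \tag{12}$$

where $R$ is an orthogonal matrix depending only on the heading and flight-path angles. Since $(X,N,\mu)$ are cylindrical coordinates,

$$|\det J|=\frac{|N|}{m_a^3}\left|\det\frac{\partial(X,N)}{\partial(\alpha,\eta)}\right|=\frac{T_{\max}|N|}{m_a^3}\left|\eta T_{\max}+\frac{\partial F_L}{\partial\alpha}\cos\alpha+\frac{\partial F_D}{\partial\alpha}\sin\alpha\right|. \tag{13}$$

Suppose that for all $t\ge0$ the height, speed, angles and throttle remain in a compact set where the model is smooth and the expression (13) is nonzero. Then $\inf\lambda>0$. For $p_i(s)=s^2+k_{i2}s+k_{i1}$ with positive gains, Theorem 1 shows that the position, velocity and acceleration errors tend to zero.

### 3.2 Integral action

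Eq. (57) of [1] adds $-k_{i0}\int_0^te_i$ to $z_i$. This leaves Eq. (5) unchanged and replaces Eq. (3) by

$$h_i=(D^3+k_{i2}D^2+k_{i1}D+k_{i0})\int_0^te_i\,d\tau.$$

The cubic is Hurwitz when the gains are positive and $k_{i1}k_{i2}>k_{i0}$. Under the same condition on the flight, the proof of Theorem 1 applies with $w_0=\int_0^te_i$ and one more link in the chain. This conclusion concerns the nominal model, without modeling errors or inner-loop dynamics.

## 4 Conclusion

The closed loop of [1] is a chain of damped first-order equations, so one integrating-factor estimate proves its tracking theorem. For stable assigned poles and a global nonsingular solution, the uniform damping needed in the original proof is relaxed to divergence of the accumulated damping. For one input and a nonzero initial residual, this condition is also necessary. The inverse-free theorem of [1] fails as stated, but its conclusion holds locally at high scalar gain when the ideal loop has a Hurwitz linearization.

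## References

[1] S. Zhang, F. Liao, Y. Chen, K. He, Aircraft trajectory control with feedback linearization for general nonlinear system, arXiv:1712.10077.

[2] N. H. Getz, J. E. Marsden, Tracking implicit trajectories, *IFAC Symposium on Nonlinear Control Systems Design*, Tahoe City, 1995.

[3] N. Hovakimyan, E. Lavretsky, A. Sasane, Dynamic inversion for nonaffine-in-control systems via time-scale separation, *Journal of Dynamical and Control Systems*, 13(4): 451-465, 2007.

[4] M. Fazlyab, S. Paternain, V. M. Preciado, A. Ribeiro, Prediction-correction interior-point method for time-varying convex optimization, arXiv:1608.07544.

[5] T. Zheng, J. Simpson-Porco, E. Mallada, Implicit trajectory planning for feedback linearizable systems: a time-varying optimization approach, arXiv:1910.00678.

[6] Y. Wardi, C. Seatzu, J. Cortés, M. Egerstedt, S. Shivam, I. Buckley, Tracking control by the Newton-Raphson method with output prediction and controller speedup, arXiv:1910.00693.

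[7] S. Zhang, W. Qian, Dynamic backstepping control for pure-feedback nonlinear systems, arXiv:1706.08641.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002, Section 4.9.

[9] M. D. Landau, W. R. Jones, A Hardy old problem, *Mathematics Magazine*, 56: 230-232, 1983.

[10] W. Rudin, *Principles of Mathematical Analysis*, 3rd ed., McGraw-Hill, 1976.
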